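\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\Th}{\mathcal T_h}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{A short proof of the Nitsche-XFEM error estimates for distributed
optimal control of elliptic interface equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Yang and Xie gave error estimates for an elliptic interface control
problem, treated by variational discretization and the linear Nitsche-XFEM,
when the state and co-state are piecewise $H^s$ with $s=2$ or $3/2$. We give a
short proof under their regularity assumption, for Lipschitz geometry,
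shape-regular meshes and a sufficiently large penalty. Its only finite element
approximation tool is nodal interpolation of $H^2$ functions: the case $s=3/2$
is deduced from the case $s=2$ by smoothing the flux jump. This also raises the
$L^2$ order for $s=3/2$ from $1$ to $3/2$. For $s=3/2$ the constants are
independent of the data once the $L^2$ norms of the two source terms are
included in the bound, and we show that neither can be omitted.
\end{abstract}

\section{Introduction}

Controlling a diffusion process in a body made of two materials gives rise to a
state equation with a discontinuous coefficient. The model problem is to
minimize
\begin{equation}\label{obj}
J(y,u):=\frac12\int_\Omega (y-y_d)^2\,dx+\frac\nu2\int_\Omega u^2\,dx
\end{equation}
over the pairs $(y,u)$ with
\begin{equation}\label{state}
\left\{
\begin{aligned}
&-\nabla\cdot(\alpha\nabla y)=f+u &&\text{in }\Omega_1\cup\Omega_2,\\
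&y=0 &&\text{on }\partial\Omega,\\
&[y]=0,\quad [\alpha\nabla_n y]=g &&\text{on }\Gamma,
\end{aligned}\right.
\end{equation}
and
\begin{equation}\label{box}
u\in U_{ad}:=\{v\in L^2(\Omega):\ u_0\le v\le u_1\text{ a.e.}\}.
\end{equation}
The Lipschitz polygon or polyhedron $\Omega\subset\mathbb R^d$, $d=2,3$, is
split by $\Gamma=\partial\Omega_1\cap\partial\Omega_2$ into two Lipschitz
domains $\Omega_1,\Omega_2$. If $\Gamma$ reaches $\partial\Omega$, it is
understood to cut each flat side of $\Omega$ into finitely many Lipschitz pieces
(segments, if $d=2$). We write $v_m=v|_{\Omega_m}$ and $[v]=(v_1-v_2)|_\Gamma$,
and $n$ is the unit normal pointing out of $\Omega_1$. The numbers
$\alpha_m=\alpha|_{\Omega_m}$ and $\nu$ are positive, $g\in L^2(\Gamma)$, and
$f,y_d,u_0,u_1\in L^2(\Omega)$ with $u_0\le u_1$. The choice
$U_{ad}=L^2(\Omega)$ is also allowed.

Standard finite elements lose accuracy on \eqref{state} when the mesh ignores
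$\Gamma$ \cite{Bab}. One remedy is to fit the mesh to the interface
\cite{CZ,LMWZ}. Another is the Nitsche-XFEM of Hansbo and Hansbo \cite{HH},
which doubles the unknowns on cut elements and imposes the interface conditions
weakly. For solutions of low regularity, related stabilized methods are analyzed
in \cite{BHL,FY}.

Wang, Yang and Xie \cite{WYX} combined the Nitsche-XFEM with Hinze's variational
discretization \cite{Hin}. Their main result, \cite[Theorem 4.2]{WYX}, gives the
orders $h^{s-1}$ in a mesh-dependent norm and $h^{2s-2}$ in $L^2$ for piecewise
$H^s$ solutions, $s=2,3/2$. Its proof uses a discrete Poincar\'e inequality and
quotes two separate analyses of the state equation. The one for $s=2$ is that of
\cite{HH}, with conditions on how $\Gamma$ crosses each element. The one for
$s=3/2$ is that of \cite[Section 3.2]{YWX}. It needs fractional extension
operators that preserve the boundary condition, a Scott--Zhang operator, local
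fractional error estimates and a second duality argument. It also bounds normal
derivatives on $\Gamma$ by the $H^{3/2}$ norm alone, which is not possible
(Remark~\ref{rem:sharp}).

We show that the second analysis can be dispensed with. We split the datum $g$,
rather than the solution, into a smooth part and a remainder. The smooth part is
covered by the case $s=2$. The remainder generates a piecewise harmonic function
that is already as small as the desired error, so it need not be approximated.
The discrete Poincar\'e inequality is not needed either, because stability
follows from the error bound.

The splitting is the familiar one behind the $K$-functional of real
interpolation (cf.\ \cite[Chapter 14]{BS}). For $s=2$ we follow the line of
\cite{HH}, but remove the crossing conditions by the trace argument of Guzm\'an
and Olshanskii \cite{GO}. The passage to the control problem is a condensed form
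of the argument in \cite{Hin,WYX}. All these steps are proved below. Apart from
textbook facts \cite{BS,Tr}, the proof quotes one trace theorem, which is needed
to give the mesh-dependent norm a meaning when $s=3/2$.

Section 2 fixes the notation and the regularity assumption. Section 3 treats the
state and co-state equations, and Section 4 proves the main theorem. Section 5
concludes.

\section{Notation and optimality conditions}

We write $\|\cdot\|_{s,D}$ and $|\cdot|_{s,D}$ for the norm and seminorm of
$H^s(D)$, and $(\cdot,\cdot)_D$ for the $L^2(D)$ product. We omit $D$ when it is
$\Omega_1\cup\Omega_2$, so that $\|\cdot\|_s$ and $|\cdot|_1$ are taken
piecewise. Constants hidden in $\lesssim$ may depend on the subdomains, $\alpha$,
$\nu$, the penalty constant and the shape regularity. They do not depend on the
data, on $h$, or on the position of $\Gamma$ in the mesh.

For $F\in L^2(\Omega)$ and $G\in L^2(\Gamma)$, let $w=S(F,G)\in H^1_0(\Omega)$
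solve
\begin{equation}\label{weak}
(\alpha\nabla w,\nabla v)=(F,v)+(G,v)_\Gamma\qquad\forall v\in H^1_0(\Omega),
\end{equation}
and put $SF:=S(F,0)$. The standing hypothesis is Assumption 1 of \cite{WYX}.

\begin{assumption}\label{A}
For all such $F$ and $G$,
\begin{align}
\|S(F,G)\|_{3/2}&\lesssim\|F\|_0+\|G\|_{0,\Gamma},\label{R1}\\
\|S(F,G)\|_{2}&\lesssim\|F\|_0+\|G\|_{1/2,\Gamma}
\quad\text{if }G\in H^{1/2}(\Gamma).\label{R2}
\end{align}
\end{assumption}

A general $H^{3/2}$ function has no normal derivative on $\Gamma$, but a
solution of \eqref{weak} has one, by the following trace theorem
\cite[Lemma 2.4 and (2.45)--(2.46)]{GM}. \emph{Let $D$ be a bounded Lipschitz
domain, $w\in H^{3/2}(D)$ and $\Delta w\in L^2(D)$. Then $\nabla w$ has a trace
in $L^2(\partial D)$, which is the usual one if $w\in H^2(D)$. Green's formula
holds for test functions in $H^1(D)$, and}
\begin{equation}\label{T}
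\|\nabla w\|_{0,\partial D}\lesssim\|w\|_{3/2,D}+\|\Delta w\|_{0,D}.
\end{equation}
For $w=S(F,G)$ we therefore have $[\alpha\nabla_n w]=G$ and, by \eqref{R1},
\begin{equation}\label{flux}
\|G\|_{0,\Gamma}\lesssim\sum_{m=1}^2\|\nabla_n w_m\|_{0,\Gamma}
\lesssim\|w\|_{3/2}+\|F\|_0\lesssim\|F\|_0+\|G\|_{0,\Gamma}.
\end{equation}

Problem \eqref{obj}--\eqref{box} is a strongly convex quadratic problem in $u$.
Its unique solution and the co-state $p$ are characterized by (cf.\ \cite{Tr})
\begin{equation}\label{opt}
y=S(f+u,g),\qquad p=S(y-y_d),\qquad
(p+\nu u,v-u)\ge0\quad\forall v\in U_{ad}.
\end{equation}

\section{Nitsche-XFEM for the state and co-state}

\subsection{The extended space}

Let $\Th$ be a shape-regular mesh of $\Omega$ by open simplices $T$ of diameter
$h_T$, and let $h=\max h_T$. Let $V_h^P$ be the space of continuous piecewise
linear functions, with nodal basis $\{\varphi_z\}$, and let $\chi_m$ be the
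indicator function of $\Omega_m$. Adding cut basis functions at the nodes off
$\Gamma$, as in \cite{WYX}, produces the space
\[
V_h=\bigl\{v=\chi_1v^1+\chi_2v^2:\ v^1,v^2\in V_h^P,\
v^1=v^2\text{ at nodes on }\Gamma,\ v|_{\partial\Omega}=0\bigr\}.
\]
Let $\Th^\Gamma$ be the set of elements that meet $\Gamma$. On each of them put
\[
\Gamma_T=\Gamma\cap T,\qquad k_m=|T\cap\Omega_m|/|T|,\qquad
\lambda=\widetilde C h_T^{-1}\max\{\alpha_1,\alpha_2\}.
\]
The scheme presupposes that, up to a null set, $\Gamma$ consists of the pieces
$\Gamma_T$ and possibly of whole mesh faces. Functions in $V_h$ do not jump
across such faces, and there we set $k_1=k_2=\frac12$ and $\lambda=0$.

\subsection{Formulation of the method}

With $\{v\}=k_1v_1+k_2v_2$, the bilinear form of the method is
\[
a_h(w,v)=(\alpha\nabla w,\nabla v)-(\{\alpha\nabla_nw\},[v])_\Gamma
-(\{\alpha\nabla_nv\},[w])_\Gamma+(\lambda[w],[v])_\Gamma .
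\]
It is defined on the sum $X$ of $V_h$ and the space of all $S(F,G)$. We use
\[
\tn{v}^2=|v|_1^2+\sum_{T\in\Th^\Gamma}\Bigl(h_T^{-1}\|[v]\|_{0,\Gamma_T}^2
+h_T\sum_{m=1}^2\|k_m\nabla_nv_m\|_{0,\Gamma_T}^2\Bigr).
\]
This is a norm on $X$, since a function in $X$ without jump lies in
$H^1_0(\Omega)$. The norm of \cite{WYX} has $\|\{\nabla_nv\}\|_{0,\Gamma_T}^2$
in place of the inner sum, so it is at most $\sqrt2\,\tn{v}$. By the
Cauchy--Schwarz inequality, $|a_h(w,v)|\lesssim\tn{w}\,\tn{v}$ on $X$.

\begin{lemma}\label{lem:basic}
For $T\in\Th^\Gamma$ and $v\in H^1(T)$,
\begin{equation}\label{cut}
\|v\|_{0,\Gamma_T}^2\lesssim h_T^{-1}\|v\|_{0,T}^2+h_T|v|_{1,T}^2 .
\end{equation}
If $\widetilde C$ is sufficiently large, then $a_h(v,v)\gtrsim\tn{v}^2$ on
$V_h$. Moreover,
\begin{equation}\label{cons}
a_h(S(F,G),v)=(F,v)+(G,k_2v_1+k_1v_2)_\Gamma\qquad\forall v\in X.
\end{equation}
\end{lemma}

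\begin{proof}
As in \cite[Appendix A]{GO}, extend $v$ through the reference element to
$\tilde v\in H^1(\mathbb R^d)$ with
$\|\tilde v\|_{0,\mathbb R^d}+h_T|\tilde v|_{1,\mathbb R^d}
\lesssim\|v\|_{0,T}+h_T|v|_{1,T}$. Then \eqref{cut} follows from
$\|\tilde v\|_{0,\partial\Omega_1}^2\lesssim
\|\tilde v\|_{0,\Omega_1}\|\tilde v\|_{1,\Omega_1}$ \cite[Theorem 1.6.6]{BS}.

Taking $v=1$ gives $h_T|\Gamma_T|\lesssim|T|$. For $v\in V_h$ the gradient of
$v_m$ is constant on $T\cap\Omega_m$, and $k_m^2|T|\le|T\cap\Omega_m|$. Hence
\begin{equation}\label{inv}
h_T\|k_m\nabla_nv_m\|_{0,\Gamma_T}^2\lesssim|v|_{1,T\cap\Omega_m}^2 .
\end{equation}
With $j^2=\sum_Th_T^{-1}\|[v]\|_{0,\Gamma_T}^2$ we obtain
$\tn{v}^2\lesssim|v|_1^2+j^2$ and
\[
a_h(v,v)\ge(\min\alpha)|v|_1^2-C|v|_1\,j+\widetilde C(\max\alpha)j^2 ,
\]
where $C$ is independent of $\widetilde C$. Young's inequality gives coercivity.

Finally, \eqref{cons} follows from Green's formula on $\Omega_1$ and $\Omega_2$
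and the identity $[\sigma v]=\{\sigma\}[v]+[\sigma](k_2v_1+k_1v_2)$, with
$\sigma=\alpha\nabla_nS(F,G)$.
\end{proof}

Fix such a $\widetilde C$. Define $R:X\to V_h$ by $a_h(w-Rw,v)=0$ for all
$v\in V_h$. By \eqref{cons}, $RS(F,G)$ is the Nitsche-XFEM solution for the data
$(F,G)$. Boundedness and coercivity give $\tn{Rw}\lesssim\tn{w}$. Since $R$ is
the identity on $V_h$,
\begin{equation}\label{cea}
\tn{w-Rw}\lesssim\tn{w-v}\qquad\forall w\in X,\ v\in V_h .
\end{equation}

\subsection{Error estimates for the interface equation}

\begin{lemma}\label{lem:H2}
If $w=S(F,G)$ lies in $H^2(\Omega_1\cup\Omega_2)$, then
$\tn{w-Rw}\lesssim h\|w\|_2$.
\end{lemma}

\begin{proof}
Extend $w_m$ to $W_m\in H^2(\mathbb R^d)\subset C(\mathbb R^d)$ with
$\|W_m\|_{2,\mathbb R^d}\lesssim\|w\|_2$. Let $I$ be nodal interpolation, and
put $v=\chi_1IW_1+\chi_2IW_2$. By \eqref{cut}, every $\xi\in H^1(\Omega)$ that
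is elementwise $H^2$ satisfies
\begin{equation}\label{loc}
\tn{\chi_m\xi}^2\lesssim\sum_{T\in\Th}
\bigl(h_T^{-2}\|\xi\|_{0,T}^2+|\xi|_{1,T}^2+h_T^2|\xi|_{2,T}^2\bigr).
\end{equation}
With $\xi=W_m-IW_m$, the standard interpolation bounds give
$\tn{w-v}\lesssim h\|w\|_2$. Also $W_1=W_2$ on $\Gamma$. If
$\Gamma\cap\partial\Omega=\emptyset$, then $v$ vanishes on $\partial\Omega$, so
$v\in V_h$ and \eqref{cea} ends the proof.

If $\Gamma$ reaches $\partial\Omega$, we reset the nodal value $W_m(z)$ to zero
whenever $z$ is a vertex of a boundary face $E$ of the mesh that meets
$\partial\Omega_m$ in positive measure. No value at a node on $\Gamma$ changes,
so the modified $v$ lies in $V_h$. It remains to bound the change.

Let $h_z$ be the largest diameter of an element at $z$, let $B_z$ be the ball of
radius $2h_z$ about $z$, and put $\varepsilon_z=h_z^{2-d/2}|W_m|_{2,B_z}$. The
Bramble--Hilbert lemma gives an affine $q$ with $|W_m-q|\lesssim\varepsilon_z$
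on $B_z$. The face $E$ meets a Lipschitz piece of
$\partial\Omega\cap\partial\Omega_m$. By the cone property of that piece, $W_m$
vanishes on a $(d-1)$-dimensional ball of radius $\gtrsim h_z$ lying in $B_z$
and in the hyperplane of $E$. There $|q|\lesssim\varepsilon_z$. Hence
$|q(z)|\lesssim\varepsilon_z$, and so $|W_m(z)|\lesssim\varepsilon_z$. By
\eqref{loc}, the squared norm of the change in $\Omega_m$ is at most a constant
times
\[
\sum_zh_z^{d-2}\varepsilon_z^2=\sum_zh_z^2|W_m|_{2,B_z}^2\lesssim h^2\|w\|_2^2 .
\]
The last step holds because, by shape regularity, for each $i\ge0$ a point lies
in a bounded number of balls $B_z$ with $2^{-i-1}h<h_z\le2^{-i}h$.
\end{proof}

The next lemma replaces the $H^{3/2}$ approximation theory.

\begin{lemma}\label{lem:rough}
Under Assumption \ref{A}, every $w=S(F,G)$ satisfies
\begin{align}
\tn{w-Rw}&\lesssim h\|F\|_0+h^{1/2}\|G\|_{0,\Gamma},\label{rough}\\
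\|w-Rw\|_0&\lesssim h\,\tn{w-Rw}.\label{dual}
\end{align}
\end{lemma}

\begin{proof}
Let $\tilde G$ minimize
$\|G-\tilde G\|_{0,\Gamma}^2+h\|\tilde G\|_{1/2,\Gamma}^2$ over the Hilbert
space $H^{1/2}(\Gamma)$. Comparison with $0$ and the Euler equation give
\[
\|G-\tilde G\|_{0,\Gamma}^2+h\|\tilde G\|_{1/2,\Gamma}^2\le\|G\|_{0,\Gamma}^2,
\qquad (G-\tilde G,\cdot)_\Gamma=h(\tilde G,\cdot)_{H^{1/2}(\Gamma)} .
\]
Write $w=\tilde w+r$ with $\tilde w=S(F,\tilde G)$ and $r=S(0,G-\tilde G)$. Then
\[
(\alpha\nabla r,\nabla r)=h(\tilde G,r)_{H^{1/2}(\Gamma)}
\lesssim h^{1/2}\|G\|_{0,\Gamma}\,|r|_1 .
\]
Also $[r]=0$, and $\|\nabla_nr_m\|_{0,\Gamma}\lesssim\|G\|_{0,\Gamma}$ by
\eqref{flux}. Thus $\tn{r}\lesssim h^{1/2}\|G\|_{0,\Gamma}$. Now apply
Lemma~\ref{lem:H2} and \eqref{R2} to $\tilde w$, and \eqref{cea} with $v=0$ to
$r$:
\[
\tn{w-Rw}\lesssim h\|\tilde w\|_2+\tn{r}
\lesssim h\|F\|_0+h^{1/2}\|G\|_{0,\Gamma}.
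\]

For \eqref{dual}, let $e=w-Rw$ and $\psi=Se$. By \eqref{cons}, the symmetry of
$a_h$, Lemma~\ref{lem:H2} and \eqref{R2},
\[
\|e\|_0^2=a_h(\psi,e)=a_h(\psi-R\psi,e)\lesssim h\|e\|_0\,\tn{e}.\qedhere
\]
\end{proof}

Put $S_hF:=RSF$. This operator is symmetric on $L^2(\Omega)$, because
$(F,S_hF')=a_h(S_hF,S_hF')$. By \eqref{flux} we have
$\|SF\|_0+\tn{SF}\lesssim\|F\|_0$, so Lemma~\ref{lem:rough} and the triangle
inequality give
\begin{equation}\label{stab}
\|S_hF\|_0+\tn{S_hF}\lesssim\|F\|_0 .
\end{equation}

\section{Discretization of the control problem}

\subsection{Discrete optimality conditions}

Variational discretization minimizes $J(RS(f+v,g),v)$ over $v\in U_{ad}$. As in
\eqref{opt}, the unique minimizer $u_h\in U_{ad}$ is characterized by
\begin{equation}\label{dopt}
\begin{gathered}
y_h=RS(f+u_h,g),\qquad p_h=S_h(y_h-y_d),\\
(p_h+\nu u_h,v-u_h)\ge0\quad\forall v\in U_{ad}.
\end{gathered}
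\end{equation}

\subsection{Error estimates}

Set
\[
N_2=\|y\|_2+\|p\|_2,\qquad
N_{3/2}=\|y\|_{3/2}+\|p\|_{3/2}+\|f+u\|_0+\|y-y_d\|_0 .
\]

\begin{theorem}\label{main}
Let Assumption \ref{A} hold and let $\widetilde C$ be sufficiently large. Let
$(y,p,u)$ and $(y_h,p_h,u_h)$ solve \eqref{opt} and \eqref{dopt}, with
$y,p\in H^s(\Omega_1\cup\Omega_2)$ and $s\in\{2,3/2\}$. Then
\begin{align}
\|u-u_h\|_0+\|y-y_h\|_0+\|p-p_h\|_0&\lesssim h^sN_s,\label{L2}\\
\tn{y-y_h}+\tn{p-p_h}&\lesssim h^{s-1}N_s.\label{en}
\end{align}
If $U_{ad}=L^2(\Omega)$, then also $\tn{u-u_h}\lesssim h^{s-1}N_s$.

For fixed data, the same estimates hold with $\|y\|_{3/2}+\|p\|_{3/2}$ in place
of $N_{3/2}$. The constants then depend on the data, but still not on $h$ or on
the position of $\Gamma$ in the mesh.
\end{theorem}

\begin{proof}
Use Lemma~\ref{lem:H2} if $s=2$, and \eqref{rough} with \eqref{flux} if $s=3/2$.
Together with \eqref{dual}, they give
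\begin{equation}\label{ritz}
\|w-Rw\|_0+h\,\tn{w-Rw}\lesssim h^sN_s\qquad\text{for }w=y,\,p.
\end{equation}
By \eqref{opt} and \eqref{dopt}, the errors $e_y=y-y_h$, $e_p=p-p_h$ and
$e_u=u-u_h$ satisfy
\begin{equation}\label{err}
e_y=(y-Ry)+S_he_u,\qquad e_p=(p-Rp)+S_he_y .
\end{equation}
The two variational inequalities, tested with $u_h$ and $u$, sum to
$\nu\|e_u\|_0^2\le-(e_p,e_u)$. Since $S_h$ is symmetric,
\[
\|e_y\|_0^2+\nu\|e_u\|_0^2\le(e_y,e_y)-(e_p,e_u)=(y-Ry,e_y)-(p-Rp,e_u).
\]
Thus $\|e_y\|_0+\|e_u\|_0\lesssim h^sN_s$ by \eqref{ritz}. Inserting this in
\eqref{err} and using \eqref{stab} and \eqref{ritz} proves \eqref{L2} and
\eqref{en}. If $U_{ad}=L^2(\Omega)$, then $e_u=-e_p/\nu$.

For the last assertion, the ratio of $N_{3/2}$ to $\|y\|_{3/2}+\|p\|_{3/2}$ does
not involve the mesh. If the denominator vanishes, then $f+u=0$ and $y-y_d=0$,
so $N_{3/2}=0$ as well.
\end{proof}

In \cite{WYX} the constants are required to be independent of $h$ and of the
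position of the interface. Since $h^s\lesssim h^{2s-2}$, Theorem~\ref{main}
contains \cite[Theorem 4.2]{WYX}, and the proof of that theorem is complete. The
two remarks below concern the form of the statement and its hypothesis.

\begin{remark}\label{rem:sharp}
If the constants are to be independent of the data, neither source term can be
dropped from $N_{3/2}$, whatever power of $h$ is used.

Let $\Omega_1$ be a disc inside a square. Fix a mesh and a cut element $T$ with
a vertex $z\notin\Gamma$. Let $\rho$ be the signed distance to $\Gamma$, with
$\nabla_n\rho=1$. Let $0\le\phi\in C_c^\infty(T)$ be supported near $\Gamma$ and
not identically zero on $\Gamma$. Point evaluation is unbounded on
$H^{1/2}(\mathbb R)$, so there are $\theta_i\in C_c^\infty(\mathbb R)$ with
$\theta_i(0)=1$ and $\|\theta_i\|_{1/2,\mathbb R}\to0$. Put
\[
w^i=\alpha^{-1}\phi\int_0^\rho\theta_i(t)\,dt .
\]
Then $\|w^i\|_{3/2}\to0$. On both sides of $\Gamma$ we have $w^i=0$ and
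$\alpha\nabla_nw^i=\phi$, so $w^i=SF^i$ for some $F^i\in L^2(\Omega)$. For
$v\in V_h$ we get $a_h(w^i,v)\to-(\phi,[v])_\Gamma$, which is nonzero for
$v=\chi_1\varphi_z$. Hence $Rw^i$ tends to a nonzero element of $V_h$. So
$w^i-Rw^i$ does not tend to zero in $L^2$ or in either mesh-dependent norm.

Now take $U_{ad}=\{0\}$ and $g=0$. The data $f=F^i$, $y_d=w^i$ give
$(y,p)=(w^i,0)$ and $y_h=Rw^i$, so $\|f+u\|_0$ is needed. The data $f=0$,
$y_d=-F^i$ give $(y,p)=(0,w^i)$ and $p_h=Rw^i$, so $\|y-y_d\|_0$ is needed.
\end{remark}

\begin{remark}\label{rem:weak}
Each case of \cite[Theorem 4.2]{WYX} remains true under part of
Assumption~\ref{A}. For $s=2$ the proof above uses only \eqref{R2} with $G=0$.
For $s=3/2$, suppose that only \eqref{R1} holds, as may happen when $\Gamma$ has
corners. Then Theorem~\ref{main} holds with $hN_{3/2}$ on the right of
\eqref{L2}, which is the order stated in \cite{WYX}. We prove this by the
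classical device of a thin layer around $\Gamma$ (cf.\ \cite{LMWZ}).

Let $w=S(F,G)$, $M=\|w\|_{3/2}+\|F\|_0$ and
$L=\{x\in\overline\Omega:\operatorname{dist}(x,\Gamma)\le3h\}$. Take a cylinder
in which $\Omega_m$ is a Lipschitz epigraph in a direction $b$, and a smooth
cutoff $\eta$ supported in it. For small $t>0$, the function
$\eta\,w_m(\cdot+tb)$ lies in $H^2(\Omega_m)$ by interior regularity. Applying
\eqref{T} to it gives
$\|\nabla w_m(\cdot+tb)\|_{0,\partial\Omega_m\cap\{\eta=1\}}^2\lesssim M^2$.
Integrate over $0<t<Ch$ and sum over a finite cover of $\partial\Omega_m$. This
yields $|w|_{1,L}^2\lesssim hM^2$ for small $h$; for other $h$ that bound is
trivial.

The Scott--Zhang interpolant $v\in V_h^P\cap H^1_0(\Omega)\subset V_h$ of $w$
satisfies \cite{SZ}
\[
|w-v|_{1,T}\lesssim\min_{c\in\mathbb R^d}\|\nabla w-c\|_{0,\omega_T},
\]
where $\omega_T$ is the union of the closed elements touching $\overline T$. If
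$\omega_T$ meets $\Gamma$, it lies in $L$, and we take $c=0$. Otherwise we take
the mean of $\nabla w$, and the double integral defining the $H^{1/2}$ seminorm
bounds the right side by $Ch^{1/2}|\nabla w|_{1/2,\omega_T}$. Summing gives
$|w-v|_1\lesssim h^{1/2}M$. As $[w-v]=0$, the bounds \eqref{cea}, \eqref{flux}
and \eqref{inv} yield
\[
\tn{w-Rw}\lesssim|w-v|_1+h^{1/2}M+|v|_{1,L}\lesssim h^{1/2}M .
\]
Applied to $\psi$ in the proof of \eqref{dual}, this bound and \eqref{R1} give
$\|w-Rw\|_0\lesssim hM$. So \eqref{stab} still holds, and the argument from
\eqref{err} onwards applies with these two bounds in place of \eqref{ritz}.
\end{remark}

\section{Conclusion}

Under Assumption~\ref{A}, both cases of the main theorem of \cite{WYX} follow
from one nodal interpolation estimate, one smoothing of the flux jump and one
duality argument. The crossing conditions (A1)--(A2) of \cite{WYX} are not used,
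and the $L^2$ errors are of order $h^{3/2}$ for every $g\in L^2(\Gamma)$. The
method itself is unchanged, and numerical experiments for it are reported in
\cite{WYX}.

\end{document}
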